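# Logarithmic Regret without Strong Convexity in Partially Observable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adaptive control of an unknown, stable, partially observable linear system under time-varying losses. Lale, Azizzadenesheli, Hassibi and Anandkumar obtained polylog(T) regret over a class of persistently exciting controllers, for smooth and strongly convex losses and Gaussian noise. We remove strong convexity, smoothness and Gaussianity. If the noise has a positive density and exponential tails, and every input direction affects the output, our algorithm AvgOn has polylog(T) regret for all uniformly coercive convex losses of at most quadratic growth. These include $\ell_1$, Huber and dead-zone losses, for which the bounds we know of are of order $\sqrt T$ or larger, even with known dynamics. We also weaken persistence of excitation to conditions that an optimal controller can satisfy. Lower bounds show that none of the hypotheses that replace strong convexity can be dropped, and that the rate cannot fall below $\log T$.

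## 1 Introduction

An agent that controls an unknown dynamical system must learn from the same trajectory on which it pays its costs. Its performance is measured by *regret*, the excess of its cumulative loss over that of a reference policy facing the same disturbances.

For linear systems, the known regret rates depend on the curvature of the losses. With known dynamics, convex losses give regret $\tilde O(\sqrt T)$ [Agarwal et al., 2019a], and strongly convex losses give polylog(T) [Agarwal et al., 2019b]. With unknown dynamics and partial observation, Simchowitz et al. [2020] obtain $\tilde O(T^{2/3})$ for convex losses and $\tilde O(\sqrt T)$ for smooth, strongly convex ones.

Lale et al. [2020a] showed that polylog(T) regret is possible with unknown dynamics when the controllers persistently excite the system. Their theorem requires the Hessian of every loss to be bounded above and below everywhere. This excludes fuel costs, robust penalties and tolerance bands. It also requires Gaussian noise, and they leave sub-Gaussian noise for future work.

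In this paper, we prove polylog(T) regret for convex losses that need be neither strongly convex nor smooth, under non-Gaussian noise (Theorem 4.3). It is enough that the losses are coercive, and only on average over short windows. Our theorem contains the polylogarithmic bound of Lale et al. [2020a] as a special case. To our knowledge, the result for merely convex losses is new even when the system is known.

The main observation is that excitation creates curvature. Changing the policy moves the output-input pair $v_t$ by some $\delta v_t$. We show that a coercive convex loss can be flat in expectation along this change only if $\delta v_t=Kv_t$ for a fixed matrix $K$. But $\delta v$ is a trajectory of the noiseless system, so $v$ would then obey an exact linear recursion. Excitation rules this out. Hence the expected loss is strongly convex in the policy, even when the loss itself is piecewise linear.

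To use this curvature we introduce AvgOn, which runs **on**line subgradient descent on an **av**era**g**e of closed-loop model estimates. Its analysis compares trajectories rather than gradients, so it needs no smoothness.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. A *filter* is a sequence of matrices $F=(F^{[i]})_{i\ge0}$, acting on signals by $(Fs)_t=\sum_iF^{[i]}s_{t-i}$. Products of filters are convolutions, and a matrix is a filter supported on lag zero. We set
$$\|F\|_1=\sum_i\|F^{[i]}\|,\qquad \|F\|_F^2=\sum_i\|F^{[i]}\|_F^2 .$$
The first norm is submultiplicative, and $\|FF'\|_F\le\min\{\|F\|_1\|F'\|_F,\|F\|_F\|F'\|_1\}$. The truncation $F_{<k}$ keeps the lags below $k$. A filter has *length* $k$ if $F=F_{<k}$.

The unknown system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. Put $v_t=(y_t,u_t)\in\mathbb R^d$, where $d=m+p$, and $v_t=0$ for $t\le0$. At time $t$ the agent observes $y_t$, chooses $u_t$, and pays $\ell_t(v_t)$. It then receives a subgradient $\nabla_t\in\partial\ell_t(v_t)$.

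**Assumption 2.1.** The matrix $A$ has spectral radius less than one. The pair $(w_t,z_t)$ is a fixed linear image of $\xi_t$, where $(\xi_t)_{t\in\mathbb Z}$ is i.i.d. with mean zero, identity covariance and $\mathbb E e^{\|\xi_t\|/\kappa}\le2$. The state $x_1$ is independent of $\xi$ and obeys the same tail bound. The filter $W$ from $\xi$ to the output has full row rank on the unit circle.

The last condition holds whenever $(w_t,z_t)$ has positive definite covariance. We call the noise *full* if the law of $\xi_t$ dominates a measure with an everywhere positive continuous density. Gaussian, Laplace and logistic noise are full.

**Definition 2.1 (Markov operator and Nature's y).** Let $G^{[0]}=0$ and $G^{[i]}=CA^{i-1}B$ for $i\ge1$. Nature's y is the signal $b=y-Gu$, which does not depend on the inputs. We also set
$$P=\begin{bmatrix}G\\ I\end{bmatrix},\qquad \Pi=\begin{bmatrix}I&-G\end{bmatrix},\qquad\text{so that }\Pi P=0 .$$

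The stationary version $\bar b=W\xi$ of $b$ has a rational, positive definite spectral density. By spectral factorization [Kailath et al., 2000], there is a strictly causal filter $\Theta_y$ with two properties. First, $I-\Theta_y$ and its causal inverse decay exponentially. Second, $e=(I-\Theta_y)\bar b$ satisfies $\mathbb E e_t\bar b_s^\top=0$ for $s<t$. With $\Theta_u=(I-\Theta_y)G$ and $\Theta=[\Theta_y\ \ \Theta_u]$, we obtain the predictor form
$$y-\Theta v=(I-\Theta_y)b .\tag{2}$$
For non-Gaussian noise, $e$ need not be a martingale difference sequence.

**Assumption 2.2.** The losses $\ell_t:\mathbb R^d\to\mathbb R$ are convex and are fixed before the interaction. Every subgradient at $v$ has norm at most $L(1+\|v\|)$.

**Definition 2.2 (Bending).** The losses *bend* if there are $R,\mu>0$ and an integer $\tau\ge1$ such that, for every $t$,
$$\frac1\tau\sum_{s=t}^{t+\tau-1}\big[\ell_s(v)+\ell_s(-v)-2\ell_s(0)\big]\ge\mu\qquad\text{whenever }\|v\|=R .\tag{3}$$

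Uniformly coercive losses, meaning that $\ell_t(v)\ge\ell_t(0)+\mu$ on the sphere $\|v\|=R$, bend with $\tau=1$. Adding convex or linear functions preserves (3).

A *constant* may depend on the system, the noise law, $\kappa,L,R,\mu,\tau$, and the excitation level $\sigma$ introduced below. We write $c$ for a positive constant that may change between occurrences, and $O(\cdot)$ hides constants only.

## 3 Linear Controller

A disturbance feedback controller is a $p\times m$ filter $M$ that plays $u=Mb$ [Simchowitz et al., 2020]. Its trajectory and the stationary version of that trajectory are
$$v^M=\Big(\begin{bmatrix}I\\0\end{bmatrix}+PM\Big)b,\qquad \bar v^M=Z_M\xi,\qquad Z_M=\Big(\begin{bmatrix}I\\0\end{bmatrix}+PM\Big)W .$$
The agent is given a compact convex class $\mathcal M_0$ of controllers of length $H_0$ with $\|M\|_1\le\kappa$. It is also given a window $h$ such that $\Theta_h:=\Theta_{<h+1}$ satisfies $\|\Theta-\Theta_h\|_1\le\kappa/T$. A window of order $\log T$ suffices.

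**Assumption 3.1 (Restricted excitation).** The agent knows a compact set or affine space $\mathcal S\ni\Theta_h$ of filters supported on lags $1,\dots,h$, such that
$$\|DZ_M\|_F\ge\sigma\|D\|_F\qquad\text{for all }M\in\mathcal M_0,\ D\in\mathcal S-\Theta_h .\tag{4}$$

When $\mathcal S$ is the whole space, (4) says that $(\bar v^M_{t-1},\dots,\bar v^M_{t-h})$ has covariance at least $\sigma^2I$. Up to a truncation term of order $1/T$, this is the persistence of excitation assumed by Lale et al. [2020a], who take $h\ge2n+1$. A smaller $\mathcal S$ expresses prior knowledge and makes (4) weaker.

Curvature comes from the following finite-dimensional condition. We need it only for the comparator.

**Definition 3.1 (Rigidity).** A controller $M$ is *$\sigma$-rigid* if
$$\|\Pi KZ_M\|_F\ge\sigma\|K\|_F\qquad\text{for all }K\in\mathbb R^{d\times d}.\tag{5}$$

In words, no nonzero matrix $K$ turns $\bar v^M$ into a trajectory of the noiseless system.

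**Lemma 3.1.** *Suppose that $\bigcap_i\ker G^{[i]}=\{0\}$, which holds if $(A,C)$ is observable and $B$ has full column rank.*

1. *If $(\bar v^M_t,\dots,\bar v^M_{t-n})$ has covariance at least $\sigma^2I$, then $M$ is $c\sigma$-rigid.*
2. *For every large enough $H_0$, almost every controller of length $H_0$ is $\sigma$-rigid for some $\sigma>0$.*

The proof is in Appendix A.1. The next lemma identifies the only directions in which a bending loss can be flat in expectation.

**Lemma 3.2.** *Let the noise be full. Let $\ell$ be a $C^2$ loss that satisfies Assumption 2.2 and bends. Let $X=(Z\xi)_0$ and $Y=(Z'\xi)_0$ take values in $\mathbb R^d$, where $\|Z\|_1\le1/\lambda$, $\operatorname{Cov}X\succeq\lambda I$ and $\|Z'\|_1<\infty$. Then*
$$\mathbb E\big[Y^\top\nabla^2\ell(X)Y\big]\ge c_\lambda\min_{K\in\mathbb R^{d\times d}}\|Z'-KZ\|_F^2,$$
*where $c_\lambda>0$ depends only on $\lambda$ and the constants.*

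The bound involves no upper bound on $\nabla^2\ell$, so its consequences extend to nonsmooth losses. Rigidity bounds its right-hand side from below, which gives the following theorem.

**Theorem 3.1 (Curvature from excitation).** *Let the noise be full. Let $\ell$ satisfy Assumption 2.2 and bend, and put $f(M)=\mathbb E\,\ell(\bar v^M_0)$. There is a constant $\alpha>0$ such that*
$$f(M)+f(M')-2f\Big(\frac{M+M'}2\Big)\ge\alpha\|M-M'\|_F^2\tag{6}$$
*whenever $M$ is $\sigma$-rigid and $\|M\|_1,\|M'\|_1\le\kappa+2$. If $\ell$ is $\mu$-strongly convex, (6) holds without rigidity or full noise.*

The constant $\alpha$ does not depend on the lengths of $M$ and $M'$. The proofs are in Appendices A.2 and A.3.

## 4 Regret Analysis

For a horizon $T\ge2$ and $M\in\mathcal M_0$, define
$$\operatorname{Regret}(T;M)=\sum_{t=1}^T\big[\ell_t(v_t)-\ell_t(v^M_t)\big].$$
Fix $\delta\in(0,1)$ and put $\Lambda=H_0+h+\log(T/\delta)$. From now on, $\tilde O(\cdot)$ hides a constant times an absolute power of $\Lambda$. Thus $\tilde O(1)$ is polylog(T) when $H_0$, $h$ and $\log(1/\delta)$ are.

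### 4.1 AvgOn

The algorithm uses small constants $r\le1$ and $a$, and the integers
$$H=H_0+\lceil c_1\log T\rceil,\qquad N=4\lceil c_2\Lambda^2\rceil,\qquad j_0=\lceil c_3\Lambda^{c_4}\rceil .$$
Here $c_1,c_2,c_3$ are large enough constants, chosen in that order, and $c_4$ is a large enough absolute number. As in Lale et al. [2020a], tuning requires bounds on the problem constants. The algorithm optimizes over
$$\mathcal M=\{M+\Delta:\ M\in\mathcal M_0,\ \Delta\text{ has length }3H,\ \|\Delta\|_1\le r\}.$$
Time is divided into blocks $\mathcal B_1,\dots,\mathcal B_J$ of length $N$, where $J=\lfloor T/N\rfloor$. The second half of $\mathcal B_j$ is denoted by $\mathcal B_j^+$.

**Algorithm 1 (AvgOn).**

1. *Warm-up.* In blocks $j\le j_0$, play independent inputs $u_t=\eta_t\sim\mathcal N(0,I)$. Choose any $M_{j_0+1}\in\mathcal M$.
2. *Estimation.* After block $j\ge j_0$, compute
$$\hat\Theta_j\in\arg\min_{\Theta'\in\mathcal S}\sum_{i\le j}\sum_{t\in\mathcal B_i^+}\|y_t-(\Theta'v)_t\|^2,\qquad \tilde G_j=\big((I-\hat\Theta_{j,y})^{-1}\hat\Theta_{j,u}\big)_{<H},$$
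where the inverse is a formal power series.
3. *Averaging.* Set $\hat G_{j_0+1}=\tilde G_{j_0}$, and $\hat G_{j+1}=(1-\frac1j)\hat G_j+\frac1j\tilde G_j$ for $j>j_0$.
4. *Control.* In block $j>j_0$, let $\hat b^j=y-\hat G_ju$ and play $u_t=(M_j\hat b^j)_t$.
5. *Update.* After block $j>j_0$, let $g_j$ be the gradient of the linear function
$$M'\mapsto\frac1N\sum_{t\in\mathcal B_j}\big\langle\nabla_t,(\hat P_jM'\hat b^j)_t\big\rangle,\qquad \hat P_j=\begin{bmatrix}\hat G_j\\I\end{bmatrix},$$
on filters of length $3H$. Let $M_{j+1}$ be the Frobenius projection of $M_j-g_j/(aj)$ onto $\mathcal M$.

After the last full block, the algorithm plays zero.

### 4.2 Dynamics Learning

Step 2 is the predictor-form regression of Lale et al. [2020b]. Their analysis relies on the innovations being martingale differences, which may fail here. We use instead that the controller is frozen within a block. On the second half of the block, the regressors are then almost exactly linear in that block's noise, so it suffices that the innovations are uncorrelated with the past.

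**Theorem 4.1 (Model estimates).** *Under Assumptions 2.1 and 3.1, with probability at least $1-2\delta/3$, we have $\|v_t\|,\|b_t\|=O(\Lambda)$ for all $t\le T$, and*
$$\|\hat G_j-G_{<H}\|_1=\tilde O(j^{-1/2}),\qquad\|\hat G_{j+1}-\hat G_j\|_1=\tilde O(j^{-3/2})\qquad(j_0<j\le J).$$

The proof is in Appendix B. The second bound is the purpose of averaging: in the regret analysis, each change of model is multiplied by the inverse step size $aj$.

### 4.3 Regret Bound

We first bound the regret for the linearized losses. This step uses neither curvature nor smoothness. Let $j_1=j_0+2$.

**Theorem 4.2.** *Under Assumption 2.2, on the event of Theorem 4.1, every $M\in\mathcal M_0$ satisfies*
$$\sum_{j=j_1}^J\sum_{t\in\mathcal B_j}\langle\nabla_t,v_t-v_t^M\rangle\le aN\sum_{j=j_1}^J\|M_j-M\|_F^2+\tilde O(1).$$

When $a$ is small, the curvature from Theorem 3.1 cancels the quadratic term. This gives our main result. Both proofs are in Appendix C.

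**Theorem 4.3.** *Let Assumptions 2.1, 2.2 and 3.1 hold. With probability at least $1-\delta$, AvgOn satisfies*
$$\operatorname{Regret}(T;M)\le\tilde O(1)$$
*simultaneously for*

- *(a) all $\sigma$-rigid $M\in\mathcal M_0$, if the losses bend and the noise is full;*
- *(b) all $M\in\mathcal M_0$, if the losses are $\mu$-strongly convex.*

Taking $\mathcal S$ to be the whole space and applying Lemma 3.1 gives the direct comparison with earlier work.

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that every controller in $\mathcal M_0$ is persistently exciting with window $h\ge n+1$, and that $H_0,h\le\operatorname{polylog}(T)$. With high probability,*
$$\max_{M\in\mathcal M_0}\operatorname{Regret}(T;M)\le\operatorname{polylog}(T)$$
*in each of the following cases:*

- *(a) the losses are uniformly coercive, the noise is full, $(A,C)$ is observable and $B$ has full column rank;*
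- *(b) the losses are $\mu$-strongly convex.*

The bound of Lale et al. [2020a] is case (b) with smooth losses and Gaussian noise. Their comparison with a linear dynamic controller is also covered. A filter within $O(1/T)$ of $M\in\mathcal M_0$ in $\|\cdot\|_1$ has the same cumulative loss as $M$ up to $\tilde O(1)$.

At the other extreme, (4) is vacuous when $\mathcal S$ is a single point.

**Corollary 4.2.** *If the system is known, Theorem 4.3 holds with $\mathcal M_0$ equal to the entire ball of controllers of length $H_0$ with $\|M\|_1\le\kappa$.*

These bounds also hold in expectation if the inputs are clipped at the level $O(\Lambda)$ of Theorem 4.1. Clipping changes nothing on the good event. With $\delta=T^{-2}$, the complement contributes $\tilde O(1)$ by Cauchy–Schwarz.

The following lower bounds apply to every agent with square-integrable inputs. The agent may know the system and observe all of $\ell_t$ after acting.

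**Theorem 4.4.** *For all large $T$, the following hold with suitable random losses.*

1. *There is an instance satisfying all hypotheses of Theorem 4.3(a), with every $M\in\mathcal M_0$ rigid, on which $\mathbb E\max_M\operatorname{Regret}(T;M)\ge c\log T$.*
2. *If any one of bending, full noise and rigidity is dropped, there is an instance satisfying the remaining hypotheses on which $\mathbb E\max_M\operatorname{Regret}(T;M)\ge c\sqrt T$.*

The proof is in Appendix C.3. In the first instance, $\mathcal M_0$ contains a controller whose expected cost is within $O(1)$ of the best causal policy. Moreover, Assumption 3.1 holds there with $G$ entirely unknown and only the noise spectrum known.

## 5 Related Works

The closest work is Lale et al. [2020a]. We take from it the combination of closed-loop identification with online optimization of a disturbance feedback controller. Two further devices come from Simchowitz et al. [2020]: correcting the comparator for the model error, and absorbing first-order errors into a negative quadratic term. The step size is that of Hazan et al. [2007].

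Logarithmic regret for known systems has been proved for quadratic or strongly convex losses [Agarwal et al., 2019b, Foster and Simchowitz, 2020, Simchowitz, 2020, Ito and Tsuchiya, 2024, Xu, 2026]. In particular, Agarwal et al. [2019b] show that stochastic noise transfers strong convexity from the loss to the policy. The last sentence of Theorem 3.1 is a version of their observation. For general convex losses and unknown, fully observed systems, Plevrakis and Hazan [2020] and Cassel et al. [2022] obtain $\tilde O(\sqrt T)$ regret.

That a noise density can give curvature to a piecewise linear loss is familiar from least absolute deviation regression [Pollard, 1991] and inventory control [Huh and Rusmevichientong, 2009]. In those problems the noise is added to the decision. A feedback gain multiplies the noise, and then a density is not enough: $\mathbb E|k\xi|$ is linear in $k>0$. Rigidity excludes this behavior.

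For a fixed quadratic cost, structural knowledge can give polylogarithmic regret with unknown dynamics [Cassel et al., 2020, Faradonbeh et al., 2020, Lee et al., 2024, Vignola et al., 2026]. Assumption 3.1 is a condition of the same kind. Ziemann and Sandberg [2025] prove $\sqrt T$ lower bounds for a class of partially observed systems. They also note that it is unclear when optimal controllers meet the excitation condition of Lale et al. [2020a]. Liu [2026] classifies the minimax rates of adaptive LQG control on fixed parametric families. These results do not treat time-varying or non-quadratic losses.

## 6 Conclusion

Polylogarithmic regret in partially observable linear systems does not require strongly convex losses, smooth losses or Gaussian noise. The excitation that identifies the system also makes coercive convex losses strongly convex in the policy, provided the noise is full and every input direction affects the output.

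We still need an excitation assumption when the dynamics are unknown. We have not optimized the power of the logarithm. The constant $\alpha$ depends on the minimum of the noise density over a ball and can be very small. Finding the sharp dependence on these quantities remains open.

# Appendix

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

For the first claim, the hypothesis says that $\|DZ_M\|_F\ge\sigma\|D\|_F$ for every filter $D$ of length $n+1$. Let $\chi$ be the scalar filter with transfer function $\det(I-z^{-1}A)$. By the adjugate formula, $\chi\Pi$ has length $n+1$. Hence
$$\|\chi\|_1\|\Pi KZ_M\|_F\ge\|\chi\Pi KZ_M\|_F\ge\sigma\|\chi\Pi K\|_F .$$

Split $K$ into its first $m$ rows $K_y$ and its last $p$ rows $K_u$. Since $\chi^{[0]}=1$, the equation $\chi\Pi K=0$ implies $K_y-GK_u=0$. Lag zero gives $K_y=0$, and the other lags give $K_u=0$. So $K\mapsto\chi\Pi K$ is injective on a finite-dimensional space, and $\|\chi\Pi K\|_F\ge c\|K\|_F$.

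For the second claim, the Gram determinant of the linear map $K\mapsto\Pi KZ_M$ is a polynomial in $M$. It therefore suffices to find one rigid controller of finite length.

Let the $i$th input be the first coordinate of $b_{t-i\nu}$, for $i=1,\dots,p$, and let $\nu\to\infty$. By exponential decay of $G$ and $W$, the covariance of $(\bar v_t,\dots,\bar v_{t-n})$ converges. Its limit is the covariance obtained when the inputs are $p$ copies of the first coordinate of $\bar b$, independent of each other and of $\bar b$. In that case $\bar v$ has a positive definite spectral density, so the limit is positive definite. The first claim now applies for large $\nu$. ∎

### A.2 Proof of Lemma 3.2

**Step 1: the integrated Hessian is positive definite.** Let $\theta$ be a unit vector. By (3) and Assumption 2.2, there is a constant $r_0\in(0,1]$ such that, for $\|x\|\le r_0$,
$$\frac\mu2\le\ell(x+R\theta)+\ell(x-R\theta)-2\ell(x)=\int_{-R}^R(R-|s|)\,\theta^\top\nabla^2\ell(x+s\theta)\,\theta\,ds .$$
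Integrating over $\|x\|\le r_0$ gives
$$Q:=\int_{\|x\|\le R+1}\nabla^2\ell(x)\,dx\ \succeq\ \frac{\mu\operatorname{vol}\{\|x\|\le r_0\}}{2R^2}\,I .\tag{7}$$

**Step 2: boundedly many noise vectors carry $X$.** In the rest of the proof, constants may depend on $\lambda$. Let $\mathcal I=\{i:\|Z^{[i]}\|\ge\lambda^2/2\}$. Then
$$|\mathcal I|\le2/\lambda^3,\qquad\sum_{i\notin\mathcal I}\|Z^{[i]}\|^2\le\lambda/2 .$$
Stack $(\xi_{-i})_{i\in\mathcal I}$ into a vector $\zeta$, and write $X=U\zeta+X'$ and $Y=V\zeta+Y'$. The pair $(X',Y')$ is independent of $\zeta$, and $\frac\lambda2I\preceq UU^\top\preceq\lambda^{-2}I$.

Put $K=VU^\dagger$, $V_\perp=V(I-U^\dagger U)$ and $Y_0=Y'-KX'$. Then
$$Y=KX+V_\perp\zeta+Y_0,\qquad\|Z'-KZ\|_F^2=\|V_\perp\|_F^2+\mathbb E\|Y_0\|^2 .\tag{8}$$

**Step 3: restriction to bounded $X'$.** The vector $Y_0$ is a linear form in independent centered vectors with bounded fourth moments. Hence $\mathbb E\|Y_0\|^4=O(1)(\mathbb E\|Y_0\|^2)^2$. Since $Y_0$ is centered, the same bound holds for $Y_0-y_0$, uniformly over deterministic vectors $y_0$.

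Let $\mathcal A=\{\|X'\|\le\rho\}$. By Chebyshev's inequality, a large constant $\rho$ makes $\mathbb P(\mathcal A^c)$ as small as we wish. By Cauchy–Schwarz, we can therefore choose $\rho$ so that $\mathbb P(\mathcal A)\ge1/2$ and, for every $y_0$,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|Y_0-y_0\|^2\big]\ge\tfrac12\mathbb E\|Y_0-y_0\|^2\ge\tfrac12\mathbb E\|Y_0\|^2 .\tag{9}$$

**Step 4: integration over $\zeta$.** Condition on $(X',Y')$ and suppose that $\mathcal A$ holds. Substitute $\zeta=U^\dagger(x-X')+\omega$ with $\omega\in\ker U$. Then $X=x$ and $V_\perp\zeta=V_\perp\omega$. The Jacobian is $\det(UU^\top)^{-1/2}\ge c$.

For $\|x\|\le R+1$ and $\|\omega\|\le1$, the vector $\zeta$ lies in a ball of constant radius and bounded dimension. Since the noise is full, the law of $\zeta$ dominates $c$ times Lebesgue measure on that ball. The conditional expectation of $Y^\top\nabla^2\ell(X)Y$ is thus at least
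$$c\int_{\|x\|\le R+1}\int_{\|\omega\|\le1}(Kx+Y_0+V_\perp\omega)^\top\nabla^2\ell(x)\,(Kx+Y_0+V_\perp\omega)\,d\omega\,dx .$$
If $\ker U=\{0\}$, the inner integral is omitted and $V_\perp=0$. Expanding in $\omega$ gives three terms.

- The term linear in $\omega$ vanishes by symmetry.
- The term quadratic in $\omega$ is at least $c\|V_\perp\|_F^2$, by (7) and because $V_\perp$ vanishes on $(\ker U)^\perp$.
- The remaining term is a nonnegative quadratic function of $Y_0$ whose leading part is a positive constant times $Y_0^\top QY_0$. It is at least $c\|Y_0-y_0\|^2$, where its minimizer $y_0$ is deterministic.

Take expectations over $\mathcal A$, and apply (9) and then (8). ∎

### A.3 Proof of Theorem 3.1

Let $\Delta=M'-M$ and $Z'=P\Delta W$. By Parseval's identity and Assumption 2.1,
$$\|Z'\|_F\ge\|\Delta W\|_F\ge c\|\Delta\|_F .\tag{10}$$
If $\ell$ is $\mu$-strongly convex, the left side of (6) is at least $\frac\mu4\|Z'\|_F^2$. This proves the last sentence of the theorem.

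For the main claim, we may assume that $\ell$ is $C^2$. Indeed, convolution with a narrow, compactly supported mollifier preserves convexity, Assumption 2.2 with $2L$, and (3) with $\mu/2$. The corresponding values of $f$ converge by dominated convergence.

Put $Z_s=Z_{M+s\Delta}=Z_M+sZ'$. Since $\|Z'\|_1=O(1)$, there is a constant $s_0\in(0,1/2]$ such that $M+s\Delta$ is $\sigma/2$-rigid for $0\le s\le s_0$. Fix such an $s$. Taking $K=\theta\theta^\top$ in (5) gives $\|\theta^\top Z_s\|_F\ge c$ for every unit vector $\theta$. So Lemma 3.2 applies to $Z_s$ with a constant $\lambda$.

Since $\Pi Z'=0$, every matrix $K$ satisfies
$$\frac\sigma2\|K\|_F\le\|\Pi(KZ_s-Z')\|_F\le\|\Pi\|_1\|Z'-KZ_s\|_F .$$
Consequently,
$$\|Z'\|_F\le\|Z'-KZ_s\|_F+\|K\|_F\|Z_s\|_1\le O(1)\,\|Z'-KZ_s\|_F .\tag{11}$$

Let $X_s=(Z_s\xi)_0$ and $Y=(Z'\xi)_0$. By Taylor's formula and Tonelli's theorem, the left side of (6) equals
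$$\int_0^1\min\{s,1-s\}\ \mathbb E\big[Y^\top\nabla^2\ell(X_s)Y\big]\,ds .$$
The integrand is nonnegative. For $s\le s_0$, the expectation is at least $c\|\Delta\|_F^2$ by Lemma 3.2, (11) and (10). ∎

## B Proofs for Dynamics Learning

Write $\tilde\xi=(\xi,\eta)$, where $\eta$ is extended to an i.i.d. sequence on all times. Let $\mathcal F_j$ be generated by $x_1$ and $\tilde\xi_1,\dots,\tilde\xi_{jN}$. Let $\mathcal E$ be the event that $\|x_1\|$ and all $\|\tilde\xi_t\|$, $1\le t\le T$, are at most $c_5\Lambda$. For a large constant $c_5$, we have $\mathbb P(\mathcal E^c)\le\delta/(3T^2)$.

We have $\|D(Z_M-Z_{M'})\|_F=O(\|D\|_F\|M-M'\|_1)$. Choose $r$ so small that (4) holds with $\sigma/2$ for every filter within $\|\cdot\|_1$-distance $2r$ of $\mathcal M_0$. Set $\bar\varepsilon=r/(4(\kappa+1)^2)$.

Choose $c_1$ so that the $\|\cdot\|_1$-tails of $G$, $W$, $\Theta$ and $(A^i)_i$ from lag $H$ on are at most $\bar\varepsilon/T$. With $\nu=\lceil\log_2T\rceil$, choose $c_2$ so that
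$$N/4\ge h+4H\nu+2H+\tau .$$
Write $F^\flat=F_{<N/4}$.

### B.1 The trajectory within a block

For $j>j_0$, put $E_j=G_{<H}-\hat G_j$ and $\varepsilon_j=\|E_j\|_1$. Call block $j$ *regular* if $\varepsilon_i\le\bar\varepsilon$ for all $j_0<i\le j$. Warm-up blocks are regular, and regularity of block $j$ is $\mathcal F_{j-1}$-measurable.

For a regular block $j>j_0$, define the effective controller $\Psi_j=(I-M_jE_j)^{-1}M_j$. The Neumann series gives
$$\|\Psi_j-M_j\|_1\le2(\kappa+1)^2\varepsilon_j\le r .\tag{12}$$
Define the $\mathcal F_{j-1}$-measurable filters
$$\mathcal Z_j=\begin{bmatrix}W&G\\0&I\end{bmatrix}\quad(j\le j_0),\qquad \mathcal Z_j=\begin{bmatrix}Z_{\Psi_j}&0\end{bmatrix}\quad(j>j_0).$$

**Lemma B.1.** *Let block $j$ be regular and let $M\in\mathcal M_0$. The filters $\mathcal Z_j$, $Z_M$ and $(I-\Theta_y)W$ are within $O(1/T)$ of their $\flat$-truncations in $\|\cdot\|_1$. On $\mathcal E$, we have $\|v_t\|=O(\Lambda)$ for $t\le jN$. Moreover, on $\mathcal E$, during the last $N/2+h$ steps of the block,*
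$$v_t=(\mathcal Z_j^\flat\tilde\xi)_t+\tilde O(1/T),\qquad v_t^M=(Z_M^\flat\xi)_t+\tilde O(1/T),$$
$$y_t-(\Theta_hv)_t=\big(((I-\Theta_y)W)^\flat\xi\big)_t+\tilde O(1/T).$$
*The leading terms involve $\tilde\xi_s$ only for $s\in\mathcal B_j$. The bounds do not depend on $j_0$.*

*Proof.* On $\mathcal E$, Nature's y and the warm-up inputs are $O(\Lambda)$. In a regular block $i>j_0$, we have $\hat b^i=b+(G-\hat G_i)u$ and $\|M_i\|_1\|G-\hat G_i\|_1\le1/2$. Hence
$$\|u_t\|\le O(\Lambda)+\tfrac12\max_{s<t}\|u_s\| .$$
Induction bounds $u$, and $y=b+Gu$ bounds $y$.

For $j>j_0$ and $s\in\mathcal B_j$,
$$u_s=(M_jb)_s+(M_jE_ju)_s+\tilde O(1/T).$$
The filter $M_jE_j$ has length $4H$ and $\|M_jE_j\|_1\le1/2$. If $s$ is at least $4H\nu$ steps into the block, repeated substitution gives
$$u_s=(\Psi'b)_s+\tilde O(1/T),\qquad\Psi'=\sum_{i<\nu}(M_jE_j)^iM_j .$$
This filter has length $4H\nu$, and $\|\Psi'-\Psi_j\|_1=O(1/T)$.

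For $s>H$, we also have
$$y_s=b_s+(G_{<H}u)_s+\tilde O(1/T),\qquad b_s=(W_{<H}\xi)_s+\tilde O(1/T).$$
Composing these relations expresses $v_t$, up to $\tilde O(1/T)$, through a filter of length $4H\nu+2H\le N/4$ that is within $O(1/T)$ of $\mathcal Z_j$. This proves both claims about $\mathcal Z_j$.

The warm-up blocks and $v^M$ need only the last two relations. The formula for $y_t-(\Theta_hv)_t$ follows from (2), the relation for $b_s$, and $\|\Theta-\Theta_h\|_1\le\kappa/T$. Finally, $N/2+h+N/4\le N$, so the leading terms use only the noise of block $j$. ∎

### B.2 Proof of Theorem 4.1

Until $j_0$ is chosen below, no bound depends on it. Let $\phi_t=(v_{t-1},\dots,v_{t-h})$, and identify filters on lags $1,\dots,h$ with matrices acting on $\phi_t$. Define
$$V_j=\frac2{jN}\sum_{i\le j}\sum_{t\in\mathcal B_i^+}\phi_t\phi_t^\top,\qquad S_j=\frac2{jN}\sum_{i\le j}\sum_{t\in\mathcal B_i^+}(y_t-\Theta_h\phi_t)\phi_t^\top .$$

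**Concentration.** In each regular block, replace the signals by the leading terms of Lemma B.1. Replace the contribution of every other block by zero.

Given $\mathcal F_{i-1}$, the filter $\mathcal Z_i$ is fixed and the noise of block $i$ is fresh. So the conditional means of the replaced summands equal their stationary values up to $\tilde O(1/T)$. For $V_j$, the stationary value is the covariance $\Gamma_i$ of $h$ consecutive values of $\mathcal Z_i\tilde\xi$. For $S_j$ it is zero, because $e_t$ is uncorrelated with $\eta$ and with the past of $\bar b$.

Apply Lemma D.1 to each of the $O(h^2)$ entries. Outside an event of probability $\delta/3$, on $\mathcal E$, every regular block $j$ satisfies
$$\Big\|V_j-\frac1j\sum_{i\le j}\Gamma_i\Big\|+\|S_j\|_F=\tilde O(j^{-1/2}).\tag{13}$$

**Least squares.** For $D\in\mathcal S-\Theta_h$,
$$\operatorname{tr}(D\Gamma_iD^\top)=\|D\mathcal Z_i\|_F^2\ge c\|D\|_F^2 .$$
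In warm-up blocks, this holds because $\mathcal Z_i$ has full row rank on the unit circle. In later regular blocks, it follows from (12) and the choice of $r$. By (13), once $j$ exceeds a threshold of size $\tilde O(1)$, we have $\operatorname{tr}(DV_jD^\top)\ge c\|D\|_F^2$.

For $D=\hat\Theta_j-\Theta_h$, optimality gives $\operatorname{tr}(DV_jD^\top)\le2\langle D,S_j\rangle$. Therefore $\|D\|_F=\tilde O(j^{-1/2})$, and
$$\|\hat\Theta_j-\Theta\|_1\le\sqrt h\,\|D\|_F+\kappa/T=\tilde O(j^{-1/2}).$$
After increasing the threshold, the Neumann series gives $\|(I-\hat\Theta_{j,y})^{-1}\|_1=O(1)$. Now use the identity
$$(I-\hat\Theta_{j,y})^{-1}\hat\Theta_{j,u}-G=(I-\hat\Theta_{j,y})^{-1}(\hat\Theta_j-\Theta)P .$$
It shows that $\|\tilde G_j-G_{<H}\|_1\le\Upsilon/\sqrt j$ for every regular $j$ above the threshold, where $\Upsilon=\tilde O(1)$.

**Induction.** Choose $j_0$ above the threshold and at least $4\Upsilon^2/\bar\varepsilon^2$. We claim that $\varepsilon_{j+1}\le2\Upsilon/\sqrt j\le\bar\varepsilon$ for $j_0\le j\le J$.

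This holds for $j=j_0$. If it holds for all smaller indices, then block $j$ is regular, and
$$\varepsilon_{j+1}\le\frac{j-1}j\cdot\frac{2\Upsilon}{\sqrt{j-1}}+\frac\Upsilon{j^{3/2}}\le\frac{2\Upsilon}{\sqrt j}.$$
So all blocks are regular, and $\|\hat G_{j+1}-\hat G_j\|_1=\|\tilde G_j-\hat G_j\|_1/j=\tilde O(j^{-3/2})$. The signal bounds follow from Lemma B.1 and persist when the input is set to zero. ∎

## C Proofs for Regret Bound

### C.1 Proof of Theorem 4.2

Fix $M\in\mathcal M_0$. Define
$$d_j=\|M_j-M\|_F,\qquad U_j=M-ME_jM,\qquad q_j=\|M_j-U_j\|_F .$$
The filter $ME_jM$ has length $3H$ and $\|ME_jM\|_1\le\kappa^2\bar\varepsilon\le r$, so $U_j\in\mathcal M$. All signals are $O(\Lambda)$, so $\|\nabla_t\|$ and $\|g_j\|_F$ are $\tilde O(1)$. On filters of length $3H$, our two norms agree up to a factor $\tilde O(1)$. Theorem 4.1 and the update rule give
$$|q_j-d_j|=\tilde O(j^{-1/2}),\quad\|U_{j+1}-U_j\|_F=\tilde O(j^{-3/2}),\quad\|M_{j+1}-M_j\|_F=\tilde O(1/j).\tag{14}$$
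Write $\beta_j=d_j/\sqrt j+1/j$.

**Comparing trajectories.** Let $j\ge j_1$. The controller and the model change by $\tilde O(1/j)$ between blocks $j-1$ and $j$. Hence
$$u_s=(M_j\hat b^j)_s+\tilde O(1/j)\qquad\text{for }s\in\mathcal B_{j-1}\cup\mathcal B_j .$$
We also have $b=\hat b^j-E_ju+\tilde O(1/T)$. Since $N\ge3H$, for $s$ in $\mathcal B_j$ or among the $H$ preceding steps,
$$(Mb)_s=\big((M-ME_jM_j)\hat b^j\big)_s+\tilde O(1/j)=(U_j\hat b^j)_s+\tilde O(\beta_j).$$
The second equality uses $\|ME_j(M_j-M)\|_1=\tilde O(d_j/\sqrt j)$.

Now $v-v^M=P(u-Mb)$. Truncating $P$ to length $H$ costs $\tilde O(1/T)$. Replacing $P_{<H}$ by $\hat P_j$ in $P_{<H}(M_j-U_j)\hat b^j$ costs $\tilde O(\varepsilon_jq_j)=\tilde O(\beta_j)$. So, for $t\in\mathcal B_j$,
$$v_t-v_t^M=\big(\hat P_j(M_j-U_j)\hat b^j\big)_t+\tilde O(\beta_j).$$
By the definition of $g_j$,
$$\frac1N\sum_{t\in\mathcal B_j}\langle\nabla_t,v_t-v_t^M\rangle\le\langle g_j,M_j-U_j\rangle+\tilde O(\beta_j).\tag{15}$$

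**Descent with a moving comparator.** Since $U_j\in\mathcal M$, nonexpansiveness of the projection gives
$$\langle g_j,M_j-U_j\rangle\le\frac{aj}2\big(q_j^2-\|M_{j+1}-U_j\|_F^2\big)+\frac{\|g_j\|_F^2}{2aj}.$$
We have $\|M_{j+1}-U_j\|_F^2\ge q_{j+1}^2-2q_{j+1}\|U_{j+1}-U_j\|_F$, and $q_{j+1}\le d_j+\tilde O(j^{-1/2})$ by (14). Therefore
$$\langle g_j,M_j-U_j\rangle\le\frac{aj}2(q_j^2-q_{j+1}^2)+\tilde O(\beta_j).$$

Sum by parts, using $j_1q_{j_1}^2=\tilde O(1)$ and $q_j^2\le d_j^2+\tilde O(\beta_j)$. The sum of the left sides of (15) is then at most
$$\tilde O(1)+\sum_{j=j_1}^J\Big(\frac a2d_j^2+\tilde O(\beta_j)\Big).$$
By Young's inequality, the term $\tilde O(\beta_j)$ is at most $\frac a2d_j^2+\tilde O(1/j)$. Sum over $j$ and multiply by $N=\tilde O(1)$. ∎

### C.2 Proof of Theorem 4.3

Define
$$\operatorname{gap}_t(v,v')=\ell_t(v)+\ell_t(v')-2\ell_t\Big(\frac{v+v'}2\Big)\ge0 .$$
The subgradient inequality at $v_t$, evaluated at the midpoint of $v_t$ and $v_t^M$, gives
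$$\ell_t(v_t)-\ell_t(v_t^M)\le\langle\nabla_t,v_t-v_t^M\rangle-\operatorname{gap}_t(v_t,v_t^M).\tag{16}$$
By Assumption 2.2, $\operatorname{gap}_t$ is $O(1+\rho)$-Lipschitz on the ball of radius $\rho$, and it vanishes at the origin.

Take a $1/T$-net, in $\|\cdot\|_F$, of the comparators allowed in (a) or (b), with its points in that set. Its cardinality has logarithm $O(\Lambda^2)$. On $\mathcal E$, moving $M$ by $1/T$ changes its cumulative loss by $\tilde O(1)$. It therefore suffices to treat $M$ in the net.

For a regular block $j\ge j_1$, define
$$Y_j=\sum_{t\in\mathcal B_j^+}\operatorname{gap}_t\big((Z_{\Psi_j}^\flat\xi)_t,(Z_M^\flat\xi)_t\big),$$
and put $Y_j=0$ for all other blocks.

Let $f_j$ be the stationary expected loss, as in Theorem 3.1, for the average of $\ell_t$ over $\mathcal B_j^+$. In case (a), this average bends with $\mu/2$. Indeed, disjoint windows of length $\tau$ cover at least half of $\mathcal B_j^+$, and all summands in (3) are nonnegative. In case (b), the average is strongly convex.

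By (12), $\|\Psi_j\|_1\le\kappa+2$. So Theorem 3.1 gives, for regular $j\ge j_1$,
$$\begin{aligned}\mathbb E[Y_j\mid\mathcal F_{j-1}]&\ge\frac N2\Big[f_j(\Psi_j)+f_j(M)-2f_j\Big(\frac{\Psi_j+M}2\Big)\Big]-\tilde O(1/T)\\&\ge\frac{\alpha N}2\|\Psi_j-M\|_F^2-\tilde O(1/T).\end{aligned}$$

On the event constructed in Appendix B.2, all blocks are regular, and (12) gives $\|\Psi_j-M\|_F^2\ge d_j^2/2-\tilde O(1/j)$. Apply the second bound of Lemma D.1 with a union bound over the net, at total failure probability $\delta/3$. Return to the actual signals by Lemma B.1, and use that the gaps in the first half of each block are nonnegative. We obtain
$$\sum_{j=j_1}^J\sum_{t\in\mathcal B_j}\operatorname{gap}_t(v_t,v_t^M)\ge\frac{\alpha N}8\sum_{j=j_1}^Jd_j^2-\tilde O(1).\tag{17}$$

At most $j_1N=\tilde O(1)$ steps lie outside these blocks, and each contributes $O(\Lambda^2)$ to the regret. Combining (16), (17) and Theorem 4.2 yields
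$$\operatorname{Regret}(T;M)\le\Big(a-\frac\alpha8\Big)N\sum_{j=j_1}^Jd_j^2+\tilde O(1).$$
Any constant $a\in(0,\alpha/8]$ completes the proof. ∎

### C.3 Proof of Theorem 4.4

**The instance.** Let $\xi_t$ be scalar and standard Gaussian. Consider the second-order system, started from rest, with
$$y_t=\xi_t+\tfrac12\xi_{t-1}+\tfrac12\xi_{t-2}+u_{t-2},$$
where terms with nonpositive time index are omitted. The zeros of $W$ have modulus $2^{-1/2}$, so $W^{-1}$ decays exponentially. Let
$$\mathcal M_0=\big\{M^{(k)}=k(W^{-1})_{<H_0}:\ -\tfrac14\le k\le-\tfrac16\big\},$$
with $H_0=O(\log T)$ chosen so that $\|M^{(k)}W-k\|_1\le1/T$. Thus $M^{(k)}$ plays $k\xi_t$ up to an $L^2$ error of $1/T$.

Let $\mathcal S$ fix the $y$-part of $\Theta_h$ and leave the $u$-part free. For $D=[0\ \ D_u]$,
$$\|DZ_{M^{(k)}}\|_F\ge(|k|-1/T)\|D\|_F ,$$
so Assumption 3.1 holds. Up to $O(\|K\|_F/T)$, the coefficients of $\Pi KZ_{M^{(k)}}$ at lags $0,1,2,3$ are
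$$K_{11}+kK_{12},\qquad\tfrac12K_{11},\qquad(\tfrac12+k)K_{11}-K_{21}-kK_{22},\qquad-\tfrac12K_{21}.$$
These determine $K$, uniformly in $k$. So all $M^{(k)}$ are rigid with a common constant when $T$ is large.

**Part 1.** Draw $\theta$ uniformly from $[0,1]$, and then draw independent Bernoulli($\theta$) variables $s_t$. Let $\ell_t=y^2+(1+s_t)u^2$. For every agent,
$$\mathbb Ey_{t+2}^2=\tfrac54+\mathbb E(u_t+\xi_t/2)^2,\qquad\mathbb E[s_tu_t^2]=\mathbb E[\theta u_t^2].$$
With $k(\theta)=-1/(4+2\theta)\in[-\frac14,-\frac16]$, completing the square gives
$$(u+\xi/2)^2+(1+\theta)u^2=(2+\theta)\big(u-k(\theta)\xi\big)^2+\text{a term free of }u .$$
Hence $M^{(k(\theta))}$ is optimal up to $O(1)$, and
$$\mathbb E\operatorname{Regret}(T;M^{(k(\theta))})\ge2\sum_{t\le T-2}\mathbb E\big(u_t-k(\theta)\xi_t\big)^2-O(1).$$

The input $u_t$ depends on $\theta$ only through $s_1,\dots,s_{t-1}$, and $k'\ge1/18$ on $[0,1]$. Each summand is therefore at least
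$$18^{-2}\,\mathbb E\operatorname{Var}(\theta\mid s_1,\dots,s_{t-1})=\frac{18^{-2}}{6(t+1)} .$$
Summing over $t$ proves the claim.

**Part 2.** We use the standard random-sign argument. Let $\ell_t(v)=\ell(v)+s_tu/2$, with independent uniform signs $s_t$. Consider three instances.

- *Without bending.* Use the instance above with $\ell=0$. Let $M,M'$ be the endpoints of $\mathcal M_0$.
- *Without full noise.* Use the same system and controllers, with $\xi_t$ uniform on $[-\sqrt3,\sqrt3]$. Let $\ell(v)=(\|v\|-R')_+$, where the constant $R'$ bounds the trajectories of $M$ and $M'$.
- *Without rigidity.* Let $y_t=\xi_t$ be Gaussian and unaffected by the input, and let $\mathcal S$ be a single point. Take $\mathcal M_0=[0,1]$, $M=0$, $M'=1$ and $\ell=\max\{|y|,|u|\}$.

In each instance the remaining hypotheses hold, and both $M$ and $M'$ attain the smallest possible value of $\ell(v_t)$ at every step. The linear term has mean zero for every agent, so both expected regrets are nonnegative. Their difference is $\frac12\sum_ts_t(u_t^{M'}-u_t^M)$. By Khintchine's inequality, conditionally on the noise, and then Cauchy–Schwarz,
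$$\mathbb E\max\{\operatorname{Regret}(T;M),\operatorname{Regret}(T;M')\}\ge\frac14\mathbb E\Big|\sum_ts_t(u_t^{M'}-u_t^M)\Big|\ge\frac c{\sqrt T}\sum_t\mathbb E|u_t^{M'}-u_t^M|\ge c\sqrt T .\qquad∎$$

## D Technical Lemma

**Lemma D.1.** *For each $j$, let $Y_j$ be a function of $(\tilde\xi_t)_{t\in\mathcal B_j}$, where the function is determined by $\mathcal F_{j-1}$. Suppose that $|Y_j|\le\tilde O(1)(1+\max_{t\in\mathcal B_j}\|\tilde\xi_t\|)^2$. For every $x\ge1$, outside an event of probability at most $3Te^{-x}$, the following hold on $\mathcal E$:*
$$\Big|\sum_{i\le j}\big(Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}]\big)\Big|=\tilde O(\sqrt{jx})\qquad\text{for all }j\le J,$$
*and, if all $Y_j$ are nonnegative,*
$$\sum_{j\le J}Y_j\ge\frac12\sum_{j\le J}\mathbb E[Y_j\mid\mathcal F_{j-1}]-\tilde O(x).$$

*Proof.* Let $Y_j'=Y_j\mathbf 1\{\max_{t\in\mathcal B_j}\|\tilde\xi_t\|\le c_5\Lambda\}$. Then $Y_j'=Y_j$ on $\mathcal E$, and $|Y_j'|\le\bar Y$ for a deterministic $\bar Y=\tilde O(1)$. The indicator is independent of $\mathcal F_{j-1}$ and vanishes with probability at most $T^{-2}$. By Cauchy–Schwarz, the conditional means of $Y_j$ and $Y_j'$ differ by $\tilde O(1/T)$.

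The first bound now follows from the Azuma–Hoeffding inequality and a union bound over $j$.

For the second, $e^{-s}\le1-s/2$ on $[0,1]$. Hence
$$\exp\Big(\frac1{\bar Y}\sum_{i\le j}\big(\tfrac12\mathbb E[Y_i'\mid\mathcal F_{i-1}]-Y_i'\big)\Big)$$
is a supermartingale that starts at one. By Markov's inequality, its final value exceeds $e^x$ with probability at most $e^{-x}$. ∎
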